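# A Short Proof of Nearly Linear-Time Tree-Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $x\in\mathbb R^n$ is tree-sparse if its support lies in a rooted subtree with $k$ nodes of a fixed balanced tree. Hegde, Indyk, and Schmidt showed that such a signal can be stably recovered from $O(k)$ linear measurements, in nearly linear time when $k\le n^{1/2-\mu}$. Their proof and its later refinements need two approximate projections, for the head and for the tail of a vector, and a recovery algorithm that tolerates the errors of both.

We prove the same theorem with one projection and ordinary iterative hard thresholding. In $O(n)$ time, the projection finds a rooted subtree with at most $2k$ nodes that is at least as heavy as every rooted subtree with $k$ nodes. It is the standard dynamic program, except that subtrees of nearly equal size compete for one table entry. The only results used without proof are two facts about random matrices, whose counterparts the original proof also cites.

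**Keywords:** Compressive sensing, tree-sparsity, model-projection, dynamic programming, iterative hard thresholding.

## 1 Introduction

The task in compressive sensing is to estimate a signal $x\in\mathbb R^n$ from a short vector $y=Ax+e$, where $A$ is an $m\times n$ matrix and $e$ is noise. For general $k$-sparse signals, stable recovery takes on the order of $k\log\frac nk$ measurements. Fewer suffice when the support has known structure. A central example, motivated by wavelet expansions, is the *tree-sparsity model*. Here the coordinates are the nodes of a complete $d$-ary tree, and the support lies in a $k$-node subtree containing the root. In this model, $m=O(k)$ measurements are enough [BCDH10].

The recovery algorithms of [BCDH10] repeatedly project onto the model, and the dynamic program for an exact projection takes $O(nk)$ time [CT13]. Hegde, Indyk, and Schmidt avoided this cost. Their main result [HIS14, Theorem 3] uses $O(k)$ measurements and finds a tree-sparse estimate $\widehat x$ of sparsity $O(k)$ with $\|x-\widehat x\|_2\le C\|e\|_2$ in time

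$$O\Big(\big(n\log n+k^2\log n\log^2(k\log n)\big)\log\frac{\|x\|_2}{\|e\|_2}\Big).$$

Besides a fast measurement matrix, their proof has three components:

1. A *head approximation*, which captures a constant fraction of the optimal weight. It rests on a tree decomposition lemma, a greedy covering argument, and dynamically updated tables.
2. A *tail approximation*, which misses at most a constant times the weight that the optimum misses. It sweeps the Pareto curve of a Lagrangian relaxation.
3. The approximation-tolerant recovery algorithm AM-IHT, extended to handle arbitrary constant approximation factors [HIS15].

This division is needed because the projections lose weight. A constant-factor tail approximation alone can leave iterative hard thresholding (IHT) stuck at zero [HIS15, Section 3].

**Our contributions** We show that once the sparsity may grow by a constant factor, as it already does in [HIS14], no weight needs to be lost.

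1. For every fixed $\varepsilon>0$, we find in $O(n)$ time a rooted subtree with at most $(1+\varepsilon)k$ nodes whose weight is at least the optimum for $k$ nodes (Theorem 1). This gives the head and tail guarantees of [HIS14] at once, both with factor 1.
2. The recovery theorem then follows from the textbook analysis of IHT (Theorem 2). It holds for all $k$, with the same bounds on measurements and time, and uses none of the three components above.

Table 1 compares the routes to the theorem.

| Paper | Guarantees to be proved | Approximation factor | Output size | Projection time | Recovery algorithm |
|---|---|---|---|---|---|
| [HIS14] | head and tail | constant | $O(k)$ | $O(n\log n+k\log^2n)$ | extended AM-IHT |
| [BIS17] | head and tail | $1\pm\varepsilon$ | $k$ | nearly linear | AM-IHT |
| [HJLW17] | head and tail | $1\pm\varepsilon$ | $k$ | $O(n)$ if $k\le n^{1-\Omega(1)}$ | AM-IHT |
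| This paper | one | $1$ | $(1+\varepsilon)k$ | $O(n)$ | IHT |

**Table 1.** Fast projections for the tree-sparsity model, for fixed $d$ and $\varepsilon$.

**Our techniques** The exact dynamic program stores, at each node, the heaviest subtree of each size. We group the sizes into geometric classes and store the heaviest subtree of each class. Replacing a subtree by the winner of its class never decreases its weight and only slightly increases its size. At height $h$, the classes have ratio $1+\Theta(1/h^2)$. Since $\sum_h 1/h^2$ converges, sizes grow by a bounded factor overall. Since a node of height $h$ costs $\mathrm{poly}(h)$ time and there are at most $n/2^h$ such nodes, the total time is linear.

**Related work** The closest results are those of Backurs, Indyk, and Schmidt [BIS17] and of Huang, Jin, Li, and Wang [HJLW17]; see also [MWW19]. They too accelerate the exact dynamic program, but they keep the size exact and approximate the weight, using approximate $(\min,+)$- and $(\max,+)$-convolutions. In particular, [HJLW17] thins its tables geometrically by weight and allows the precision to change between merges. As projection results, these are incomparable with ours: they never exceed $k$ nodes, and [BIS17] handles unbalanced trees. As proofs of the recovery theorem, they must deal with the range of the weights, treat head and tail separately, and invoke AM-IHT. Grouping by size removes all three steps.

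Our tools are classical. Thinning the states of a dynamic program goes back to the approximation schemes for knapsack [IK75]. Henzinger, Neumann, Räcke, and Schmid [HNRS23] use geometric rounding to obtain bicriteria guarantees for other problems on shallow trees. IHT is due to Blumensath and Davies [BD09], and our Lemma 2 is the standard argument for it (see [FR13, Section 6.3]). Running IHT with an enlarged sparsity appears in [JTK14], and [HIS15] notes that head and tail guarantees coincide at factor 1. The measurement matrix follows the two-stage design of [HIS14]. What we add is the observation that a factor-1 projection for trees is cheap, and the shorter proof that results.

## 2 Preliminaries

**Structured sparsity** As in [HIS14], the arity $d\ge2$ is a constant. We identify $[n]$ with the nodes of a complete $d$-ary tree with root 1, so every level except possibly the last is full. The *height* of a node is its largest distance to a descendant. A node of height $h$ has between $2^h$ and $d^{h+1}$ descendants, counting itself. Distinct nodes of equal height have disjoint sets of descendants, so at most $n/2^h$ nodes have height $h$.

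Let $\mathbb T_v$ be the family of nonempty connected node sets whose topmost node is $v$. The members of $\mathbb T_1$ are the *rooted subtrees*, and they are closed under unions and intersections. The model $\mathcal M_k$ consists of the vectors whose support is contained in a rooted subtree with at most $k$ nodes. For $\Omega\subseteq[n]$, the vector $x_\Omega$ agrees with $x$ on $\Omega$ and is zero elsewhere, and $A_\Omega$ consists of the columns of $A$ indexed by $\Omega$. Arithmetic operations and comparisons have unit cost.

**Model projections** Given weights $w\in\mathbb R^n_{\ge0}$, write $w(\Omega)=\sum_{i\in\Omega}w_i$. If $w_i=|b_i|^p$, then

$$\|b_\Omega\|_p^p=w(\Omega)\qquad\text{and}\qquad\|b-b_\Omega\|_p^p=w([n])-w(\Omega).\tag{1}$$

Projecting $b$ onto $\mathcal M_k$ therefore means finding a heaviest rooted subtree with at most $k$ nodes.

**Measurement matrices** A matrix $A$ has the $(\delta,s)$-*restricted isometry property* (RIP) if

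$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$

for all $s$-sparse $z$. It has the $(\delta,s)$-*model-RIP* if this holds for all $z\in\mathcal M_s$. In the latter case, the symmetric matrix $I-A_\Gamma^TA_\Gamma$ has spectral norm at most $\delta$ for every rooted subtree $\Gamma$ with $|\Gamma|\le s$.

## 3 Lossless projection for the tree-sparsity model

For two families $L,L'$ of node sets, let $L\oplus L'=\{S\cup S' : S\in L,\ S'\in L'\}$. We only use this operation when the two families live on disjoint parts of the tree, so that sizes and weights add. If $v$ has children $u_1,\dots,u_\ell$, then

$$\mathbb T_v=\{\{v\}\}\oplus(\mathbb T_{u_1}\cup\{\emptyset\})\oplus\dots\oplus(\mathbb T_{u_\ell}\cup\{\emptyset\}).\tag{2}$$

Algorithm 1 evaluates (2) from left to right and thins the result after each step. Fix $\varepsilon\in(0,1]$, and let $\rho_h=1+\frac{\varepsilon}{4dh^2}$ for $h\ge1$.

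**Algorithm 1** (TreeProject) Lossless projection for the tree-sparsity model

```
1: function TreeProject(w, k, ε)
2:     for each node v, children before parents, do
3:         L_v ← {{v}}
4:         for each child u of v do
5:             L_v ← Trim(L_v ⊕ (L_u ∪ {∅}), ρ_height(v))
6:     return a heaviest S ∈ L_1 with |S| ≤ (1+ε)k

7: function Trim(L, ρ)
8:     split L into the classes {S ∈ L : ρ^j ≤ |S| < ρ^(j+1)}, j = 0, 1, ...
9:     return one heaviest set from each nonempty class
```

We say that a family $L$ *$\alpha$-covers* a family $\mathbb F$ if for every $\Omega\in\mathbb F$ there is an $S\in L$ with

$$w(S)\ge w(\Omega)\qquad\text{and}\qquad|S|\le\alpha|\Omega|.$$

**Lemma 1.** *Let $\alpha_h=\prod_{j=1}^h\rho_j^d$. For every node $v$ of height $h$, the final list $L_v$ is contained in $\mathbb T_v$ and $\alpha_h$-covers $\mathbb T_v$.*

*Proof.* Containment follows from (2), because Trim only discards sets. For the covering property we make two observations.

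(a) If $L$ $\alpha$-covers $\mathbb F$ and $L'$ $\alpha$-covers $\mathbb F'$, then $L\oplus L'$ $\alpha$-covers $\mathbb F\oplus\mathbb F'$, because sizes and weights add.

(b) If $L$ $\alpha$-covers $\mathbb F$, then $\mathrm{Trim}(L,\rho)$ $\alpha\rho$-covers $\mathbb F$. Indeed, the set kept from the class of $S$ has weight at least $w(S)$ and size at most $\rho|S|$.

Now use induction on $h$. At a leaf, $L_v=\mathbb T_v$ and $\alpha_0=1$. If $h\ge1$, each child $u$ has height at most $h-1$, so $L_u\cup\{\emptyset\}$ $\alpha_{h-1}$-covers $\mathbb T_u\cup\{\emptyset\}$. By (a) and (b), after $i$ executions of line 5, the list $L_v$ $\alpha_{h-1}\rho_h^i$-covers the $\oplus$-sum of the first $i+1$ terms of (2). There are at most $d$ executions, and $\alpha_{h-1}\rho_h^d=\alpha_h$. □

**Theorem 1.** *Let $w\in\mathbb R_{\ge0}^n$ and $k\ge1$. Then* TreeProject$(w,k,\varepsilon)$ *returns a rooted subtree $\widehat\Omega$ with $|\widehat\Omega|\le(1+\varepsilon)k$ and*

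$$w(\widehat\Omega)\ge\max\{w(\Omega):\Omega\in\mathbb T_1,\ |\Omega|\le k\}.$$

*For fixed $d$ and $\varepsilon$, the running time is $O(n)$.*

*Proof.* For every $h$ we have

$$\alpha_h\le\exp\Big(\frac\varepsilon4\sum_{j\ge1}\frac1{j^2}\Big)\le \exp(\varepsilon/2)\le1+\varepsilon.$$

By Lemma 1, $L_1$ contains a set of size at most $(1+\varepsilon)k$ whose weight is at least the stated maximum. Line 6 returns a set at least as heavy.

For the running time, represent each set by its size, its weight, and pointers to the two sets from which it was formed. A union then takes constant time. At a node of height $h\ge1$, all sizes are at most $d^{h+1}$, so the number of classes is at most $1+(h+1)\ln d/\ln\rho_h=O(h^3)$. The lists of this node and of its children thus have length $O(h^3)$. Line 5 forms $O(h^6)$ unions and locates the class of each by binary search, so the node costs $O(h^7)$ time. The total is

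$$O(n)+\sum_{h\ge1}\frac n{2^h}\cdot O(h^7)=O(n).$$

Finally, we list the nodes of $\widehat\Omega$ by following pointers. This visits at most one set from each execution of lines 3 and 5, and so takes $O(n)$ time. □

By (1), $\widehat\Omega$ is both a head and a tail approximation with factor 1, in any $\ell_p$-norm with $1\le p<\infty$. Hence Theorem 1 implies the guarantees of [HIS14, Corollary 1] and, for each fixed $c>1$, of [HIS14, Theorem 7].

## 4 Compressive sensing recovery

We run IHT with Algorithm 1 as the thresholding step. Starting from $x^{(0)}=0$, repeat

$$b\leftarrow x^{(i)}+A^T(y-Ax^{(i)}),\qquad\widehat\Omega\leftarrow\mathrm{TreeProject}\big((b_j^2)_{j\in[n]},\,k,\,1\big),\qquad x^{(i+1)}\leftarrow b_{\widehat\Omega}.\tag{3}$$

Every iterate lies in $\mathcal M_{2k}$.

**Lemma 2.** *Suppose that $A$ has the $(\frac14,5k)$-model-RIP, that $x\in\mathcal M_k$, and that $y=Ax+e$. Then for every $t\ge0$,*

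$$\|x-x^{(t)}\|_2\le2^{-t}\|x\|_2+5\|e\|_2 .$$

*Proof.* Consider one iteration, and write $r=x^{(i)}-x$ and $r'=x^{(i+1)}-x$. Let $\Omega^*$ be a rooted subtree with at most $k$ nodes that contains the support of $x$. Theorem 1 and (1) give

$$\|b-x^{(i+1)}\|_2\le\|b-b_{\Omega^*}\|_2\le\|b-x\|_2 .$$

Since $b-x^{(i+1)}=(b-x)-r'$, squaring yields $\|r'\|_2^2\le2\langle b-x,r'\rangle$.

The supports of $x$, $x^{(i)}$, and $x^{(i+1)}$ lie in a common rooted subtree with at most $k+2k+2k$ nodes. Substituting $b-x=(I-A^TA)r+A^Te$ and applying the model-RIP on this subtree, we get

$$\|r'\|_2^2\le2\langle(I-A^TA)r,r'\rangle+2\langle e,Ar'\rangle\le\tfrac12\|r\|_2\|r'\|_2+\sqrt5\,\|e\|_2\|r'\|_2 .$$

Thus $\|r'\|_2\le\frac12\|r\|_2+\sqrt5\,\|e\|_2$. The claim follows by induction, since $2\sqrt5<5$. □

Appendix A supplies a model-RIP matrix with fast multiplication. This completes the proof of the main result of [HIS14].

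**Theorem 2.** *Let $1\le k\le n$, and let $A\in\mathbb R^{m\times n}$, with $m=O(k)$, be a model-RIP matrix given by Theorem 3 for $s=5k$. For every $x\in\mathcal M_k$ and every $e\in\mathbb R^m$, iteration (3) computes from $y=Ax+e$ an estimate $\widehat x\in\mathcal M_{2k}$ with $\|x-\widehat x\|_2\le6\|e\|_2$ in time*

$$O\Big(\big(n\log n+k^2\log n\log^2(2k)\big)\log\frac{\|x\|_2}{\|e\|_2}\Big).$$

*If $k\le n^{1/2-\mu}$ for a fixed $\mu>0$, the first factor is $O(n\log n)$.*

*Proof.* Take $\widehat x=x^{(t)}$ with $t=\max\{0,\lceil\log_2(\|x\|_2/\|e\|_2)\rceil\}$, and apply Lemma 2. An iteration consists of one multiplication by $A$, one by $A^T$, and $O(n)$ further work by Theorem 1. Theorem 3 bounds the cost of the multiplications. If $k\le n^{1/2-\mu}$, then $k^2\log n\log^2(2k)=O(n)$. □

The conventions are those of [HIS14, HIS15]. The iteration count $t$ is an input, and any larger value also works. For $e=0$, the guarantee is the geometric convergence in Lemma 2. The bound $O(n\log n)$ that [HIS14] states for $k\le n^{1/2-\mu}$ suppresses the iteration count, as the caption of Table 1 there explains. Lemma 2 uses nothing about $A$ except the model-RIP, so it applies equally to the matrices of [HIS14, Theorem 8].

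*Remark.* One extra step gives an estimate in $\mathcal M_k$, as in [HJLW17]. Let $\widehat\Omega$ be the final subtree, which has at most $2k$ nodes. Run Algorithm 1 on $\widehat\Omega$ with weights $\widehat x_j^2$, budget $k$, and one class for each size, so that it is exact. Merging parts with $a$ and $a'$ nodes costs $O(aa')$, and each pair of nodes meets in one merge, so this takes $O(k^2)$ time. Since $\Omega^*\cap\widehat\Omega$ is a candidate, the resulting restriction $z\in\mathcal M_k$ of $\widehat x$ satisfies $\|\widehat x-z\|_2\le\|\widehat x-x\|_2$. Hence $\|x-z\|_2\le12\|e\|_2$.

## A A fast model-RIP matrix

As in [HIS14], we compose a fast RIP matrix with a small Gaussian matrix. We quote two facts, neither of which involves trees. The first takes the place of the result of [NPW14] quoted in [HIS14].

**Fact 1** ([HR16, Theorems 1.1 and 3.7]). *Fix $\delta\in(0,1)$, let $N$ be a sufficiently large power of two, and let $s\ge2$. For some $q=O(s\log^2s\log N)$, sample $q$ rows of the $N\times N$ Hadamard matrix with entries $\pm1$, uniformly and independently, and scale them by $1/\sqrt q$. The resulting matrix has the $(\delta,s)$-RIP with probability $1-N^{-\Omega(1)}$.*

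**Fact 2** ([DS01, Theorem II.13]). *Let $\ell\le m$ and $\tau>0$. With probability at least $1-2\exp(-m\tau^2/2)$, every singular value of an $m\times\ell$ matrix with independent $\mathcal N(0,1/m)$ entries is within $\sqrt{\ell/m}+\tau$ of 1.*

**Theorem 3.** *For every $s\ge2$, there is a randomized construction of a matrix $A\in\mathbb R^{m\times n}$ with $m=O(s)$ that has the $(\frac14,s)$-model-RIP with probability at least $1-n^{-\Omega(1)}-2\exp(-ds)$. Multiplying a vector by $A$ or $A^T$ takes $O(n\log n+s^2\log n\log^2s)$ time.*

*Proof.* Apply Fact 1 with $\delta=\frac1{10}$ and $n\le N=O(n)$, and let $F\in\mathbb R^{q\times n}$ consist of the first $n$ columns of the resulting matrix. Let $m=6400\,ds$, let $G\in\mathbb R^{m\times q}$ have independent $\mathcal N(0,1/m)$ entries, and set $A=GF$. The fast Hadamard transform applies $F$ or $F^T$ in $O(n\log n+q)$ time, and applying $G$ or $G^T$ takes $O(mq)$ time. This gives the time bound.

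Condition on $F$ having the $(\frac1{10},s)$-RIP. For a rooted subtree $\Gamma$ with $|\Gamma|\le s$, the subspace $V_\Gamma=\{Fz:\mathrm{supp}(z)\subseteq\Gamma\}$ has dimension at most $s$. In an orthonormal basis of $V_\Gamma$, the restriction of $G$ again has independent $\mathcal N(0,1/m)$ entries. We have $\sqrt{s/m}\le\frac1{40}$. So by Fact 2 with $\tau=\frac1{40}$, the matrix $G$ preserves all norms in $V_\Gamma$ up to a factor $1\pm\frac1{20}$, except with probability $2\exp(-2ds)$.

There are at most $2^{ds}$ choices of $\Gamma$. Indeed, $\Gamma$ is determined by visiting its nodes in breadth-first order, writing $d$ bits per node to indicate which children are present, and padding with zeros to length $ds$. By a union bound, except with probability $2^{ds}\cdot2\exp(-2ds)\le2\exp(-ds)$, every unit vector $z\in\mathcal M_s$ satisfies

$$\tfrac34\le\tfrac9{10}\big(\tfrac{19}{20}\big)^2\le\|GFz\|_2^2\le\tfrac{11}{10}\big(\tfrac{21}{20}\big)^2\le\tfrac54 .\qquad\square$$
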